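# Estimating the Rank of a Spatial Random-Effects Covariance from One Realization: Minimax Exponent and a Critical Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed rank kriging needs the number $r$ of spatial random effects, and there is usually one realization from which to learn it. Nandy, Lim and Maiti proposed to find $r$ by selecting the non-zero rows of a Cholesky factor. We determine how well any method can estimate $r$ in their Gaussian model, with $n$ sites, $n$ candidate basis functions, a known nugget, and $r$ of order $n^\gamma$, $0<\gamma<1$. Under their conditions on the basis and the rows, the minimax mean absolute error has order $\sqrt{r\log n}$, and uniform exact recovery of $r$ takes three realizations. We then take the basis orthogonal and require the $r$ leading eigenvalues of the covariance matrix to be at least $\tau$ times the nugget. For fixed $\tau$ the minimax error is $r^{\rho+o(1)}$, where $\rho$ is given by an extremal problem for entire functions. For $\gamma\le 3/4$, the exponent stays at $1/2$ until $\tau$ reaches a critical value within $2\gamma$ of $\pi^2(1/\gamma-1/2)$, and then falls toward $1/4$. A formula involving the semicircle law gives $\rho$ to within $0.0004$ over those authors' range $\gamma<2/15$. For polynomially large gaps the error has order $(r\log n)^{1/4}$, and we find its exact constant.

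**Keywords.** Fixed rank kriging; Rank estimation; Cholesky decomposition; Minimax lower bound; Eigenvalue gap; Entire functions.

## 1 Introduction

Kriging a large spatial data set becomes affordable when its covariance matrix is a nugget plus a matrix of low rank. The fixed rank kriging of Cressie and Johannesson (2008) obtains this structure by expanding the field in $r$ basis functions with correlated random coefficients. The user has to supply $r$, for instance through an information criterion (Tzeng and Huang, 2018). The difficulty is that the coefficients are typically drawn only once. Braham et al. (2015) remark that their covariance matrix then cannot be estimated in general. It is less clear whether they can be counted.

Nandy, Lim and Maiti (Technical Report RM 710, henceforth NLM) gave this question a precise form. They start from $n$ candidate knots and penalize the rows of the Cholesky factor of the coefficient covariance. The number of surviving rows is their estimate $\hat r$. Their Theorem 1 asserts that, with probability tending to one, every selected or active row has relative error below a prescribed $\varrho$. For $\varrho<1$ this would force $\hat r=r$. We show that no estimator achieves this uniformly over the model. (Lemma 7 of NLM needs the smallest eigenvalue of $\boldsymbol X\boldsymbol X'/n$ to stay away from zero, but that matrix has rank one.) We use the model of NLM and none of its results.

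Two other bodies of work are close to ours. The first concerns replicated data. Cai, Ma and Wu (2015) find the order of the eigenvalue gap needed to detect the rank of a sparse spiked covariance matrix. Kong and Valiant (2017) estimate a covariance spectrum from fewer replicates than dimensions. Neither gives the error attainable from one observation.

The second concerns counting non-zero normal means. Meinshausen and Rice (2006) and Cai, Jin and Low (2007) estimate their proportion in an independent sample. Carpentier and Verzelen (2019) give minimax separation rates for the sparsity of a fixed vector. Cai, Jeng and Jin (2011) show that extra variance among the signals helps to detect them. In the spatial model the effects are Gaussian with an arbitrary unknown correlation, and they have no minimum size. To our knowledge the minimax error for their number has not been determined.

Our goal is to find this error and its dependence on the eigenvalue gap. A gap turns out to leave the exponent unchanged until it passes a critical size. Beyond that size it gives a polynomial gain, although the error never falls below order $r^{1/4}$ in the regimes we study.

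The method has several antecedents. The duality between linear estimators and two-point bounds goes back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019) combine it with complex analysis to obtain exponents for population recovery and unseen species. Our nearly extremal functions are built from the windows of van der Maas (1954), superposed in the spirit of Buyarov and Rakhmanov (1999). The new steps are the formulation and analysis of the extremal problem, and a prior on Cholesky factors under which Gaussian random effects reproduce its solutions.

Section 2 sets up the model and the extremal problem, and Section 3 states the results. Section 4 gives the estimator, Section 5 tabulates the exponent, and Section 6 discusses limitations. The assumptions and all proofs are in the appendices.

## 2 Minimax risk for the rank of a low rank covariance matrix

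We observe, at $n$ sites,

$$\boldsymbol X=\boldsymbol R\boldsymbol\alpha+\boldsymbol\epsilon,\qquad \boldsymbol\alpha\sim N(0,\boldsymbol\Phi\boldsymbol\Phi'),\qquad \boldsymbol\epsilon\sim N(0,\sigma^2\mathbb I),\tag{1}$$

with $\boldsymbol\alpha$ and $\boldsymbol\epsilon$ independent. The $n\times n$ basis matrix $\boldsymbol R$ and the nugget $\sigma^2>0$ are known. The lower triangular matrix $\boldsymbol\Phi$ is unknown. Let $A_\star$ index its non-zero rows, and let $\boldsymbol\Omega$ be the corresponding block of $\boldsymbol\Phi\boldsymbol\Phi'$. Put

$$r=|A_\star|,\qquad \boldsymbol\Sigma=\boldsymbol R\boldsymbol\Phi\boldsymbol\Phi'\boldsymbol R',\qquad \boldsymbol\Xi=\sigma^2\mathbb I+\boldsymbol\Sigma.$$

Assumptions **(A 1)**–**(A 3)** in Appendix A follow NLM. They say that $\boldsymbol\Sigma$ has rank $r\in[r_n/2,r_n]$ with $r_n\asymp n^\gamma$, that the eigenvalues of $\boldsymbol R'\boldsymbol R$ lie in $[\mathscr C_1r_n,\mathscr C_2r_n]$, and that non-zero rows of $\boldsymbol\Phi$ have lengths in $(\phi_1,\phi_2)$. Assumption **(A 4)** says that the $r$-th largest eigenvalue of $\boldsymbol\Xi$ is at least $\tau\sigma^2$. It is vacuous for $\tau=1$.

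Write $\mathscr W_n(\tau)$ for the resulting class of matrices $\boldsymbol\Phi$. Allowing randomized estimators, define

$$\mathfrak R_n(\tau)=\inf_{\hat r}\ \sup_{\boldsymbol\Phi\in\mathscr W_n(\tau)}\mathbb E|\hat r-r|.$$

We call the basis *orthogonal* if $\boldsymbol R'\boldsymbol R=\mathscr Cr_n\mathbb I$, as for a scaled wavelet or Fourier basis on a lattice. In that case

$$\boldsymbol Y=\frac{\boldsymbol R'\boldsymbol X}{\sigma\sqrt{\mathscr Cr_n}}=\boldsymbol\theta+\boldsymbol\xi,\qquad \boldsymbol\xi\sim N(0,\mathbb I).\tag{2}$$

Here $\boldsymbol\theta$ vanishes off $A_\star$ and has covariance $\boldsymbol K=\mathscr Cr_n\boldsymbol\Omega/\sigma^2$ on $A_\star$. The conditions on $\boldsymbol K$ are that it is positive definite and

$$\boldsymbol K\succeq(\tau-1)\mathbb I,\qquad s^2<K_{jj}<(\phi_2/\phi_1)^2s^2,\qquad\text{where } s^2=\mathscr C\phi_1^2r_n/\sigma^2.\tag{3}$$

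The following picture motivates the next definition. Of order $\sqrt{r_n\log n}$ active coordinates of $\boldsymbol Y$ can be expected to land so near zero that the inactive ones swamp them. Correlation lets them arrive in clumps, so their number is hard to predict. A gap blurs each clump by a Gaussian kernel of variance $\tau$, which makes the intensity of active coordinates an entire function of controlled growth. Counting then amounts to continuing this function into the swamped interval from noisy values outside.

Write $z=x+iy$ and $\psi(x)=(2/\gamma-1-\tau x^2/2)_+$. Call $(\lambda,H)$ *admissible* if $\lambda>0$, $H$ is entire, and

$$\log|H(z)|\le\lambda(1+y^2)\ \text{ on }\mathbb C,\qquad \log|H(x)|\le\lambda\psi(x)\ \text{ on }\mathbb R.\tag{4}$$

Define

$$\mathcal E=\sup\left\{\lambda^{-1}\log|H(x)|:\ (\lambda,H)\text{ admissible},\ x\in\mathbb R\right\},\qquad \rho(\gamma,\tau)=\frac{1+\mathcal E}{4}.\tag{5}$$

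Since $H\equiv1$ is admissible, $0\le\mathcal E\le1$.

## 3 Main Result

Assumptions **(A 1)**–**(A 4)** are in force throughout, and $\gamma\in(0,1)$ is fixed.

**Theorem 1** (Minimax exponent)**.** *Let the basis be orthogonal and let $\tau\ge1$ be fixed. Then*

$$\mathfrak R_n(\tau)=r_n^{\,\rho(\gamma,\tau)+o(1)}.$$

*More precisely, the estimator of Section 4 has maximal risk $O\big(r_n^{\rho}(\log n)^{5/2}\big)$, and for every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat r}\ \sup_{\mathscr W_n(\tau)}\mathbb P\left(|\hat r-r|\ge r_n^{\rho-\eta}\right)\ge\frac12 .$$

To evaluate the exponent, let $S(a)$ be the mass that the semicircle law on $[-1,1]$ gives to $[-a,a]$. Thus $S(a)=1$ for $a\ge1$, and

$$S(a)=\frac4\pi\int_0^a\sqrt{1-u^2}\,du=\frac2\pi\left(\arcsin a+a\sqrt{1-a^2}\right),\qquad 0\le a\le1 .$$

Put

$$\tau_0=\pi^2\left(\frac1\gamma-\frac12\right),\qquad a_+=\sqrt{\frac{\tau_0}{\tau}},\qquad a_-=\sqrt{\left(\frac{\tau_0}{\tau}-\frac{\pi^2}{\tau^2}\right)_+}.$$

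**Theorem 2** (Semicircle bounds and the critical gap)**.** *For every $\tau\ge1$,*

$$\frac{1+S(a_-)}4\ \le\ \rho(\gamma,\tau)\ \le\ \frac{1+S(a_+)}4.\tag{6}$$

*The exponent is non-increasing in $\tau$, exceeds $1/4$, and tends to $1/4$ as $\tau\to\infty$. It is less than $1/2$ for $\tau>\tau_0$.*

*If $\gamma\le3/4$, then $\rho=1/2$ for $1\le\tau\le\tau_0-2\gamma$, and for larger $\tau$ the two bounds in (6) differ by at most $\pi/\{2(\tau_0-2\gamma)^2\}$.*

In the range $\gamma<2/15$ of NLM we have $\tau_0-2\gamma>68.8$, so this difference is below $0.0004$. In that range, knowing that all $r$ leading eigenvalues exceed 68 times the nugget does not improve the exponent at all.

At the two ends of the scale we can also identify the logarithmic factor.

**Theorem 3** (No gap and a large gap)**.**

*(a) For any basis satisfying* **(A 2)***, $\mathfrak R_n(1)\asymp\sqrt{r_n\log n}$.*

*(b) Let the basis be orthogonal, and let $n^{c_0}\le\tau_n\le s^2$ for some $c_0>0$. Then*

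$$\mathfrak R_n(\tau_n)\sim\sqrt{\frac{2V_n}{\pi}},\qquad V_n=\frac{\sigma}{\phi_1}\sqrt{\frac{(4-2\gamma)\,r_n\log n}{\pi\mathscr C}}.$$

The lower bound in (b) uses only diagonal $\boldsymbol\Phi$, while the upper bound allows any correlation consistent with the gap. A polynomial gap therefore removes the whole first-order cost of unknown correlation.

### 3.1 Extension to general bases and to replicates

The lower bounds remain valid when $\sigma^2$ or a mean $\boldsymbol Z\boldsymbol\beta$ is unknown, since that only enlarges the model. The next theorem covers two further departures from the setting of Theorem 1.

**Theorem 4.** *Let the basis satisfy* **(A 2)***, and put $\kappa=\mathscr C_2/\mathscr C_1$.*

*(a) For fixed $\tau\ge1$,*

$$r_n^{\,\rho(\gamma,\,1+\kappa(\tau-1))-o(1)}\le\mathfrak R_n(\tau)\le r_n^{\,\rho(\gamma,\,1+(\tau-1)/\kappa)+o(1)}.$$

*(b) From two independent copies of $\boldsymbol X$, every sequence of estimators has $\inf_{\mathscr W_n(1)}\mathbb P(\hat r=r)\to0$. From three copies, $A_\star$ can be recovered with probability tending to one, uniformly over $\mathscr W_n(1)$.*

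## 4 Algorithm

Let $\varphi_\tau$ be the $N(0,\tau)$ density, let $\varphi=\varphi_1$, and put $m=n^{\gamma/2}$. For real $g\in L^1\cap L^2$ with $\bar g=\int g\varphi\ne0$, define

$$\hat r_g=\sum_{j=1}^n\left\{1-\frac{g(Y_j)}{\bar g}\right\}.\tag{7}$$

Each inactive knot contributes zero on average. We choose $g$ through the convex criterion

$$Q_n(g)=m\,\|g*\varphi_\tau\|_1+\left\{n\int(1-g)^2\varphi+m\int g^2\right\}^{1/2}.\tag{8}$$

The first term controls the bias caused by clumps of active knots. The second controls the sampling error.

**Algorithm 1** Rank estimation with an orthogonal basis

1. Given $n$, $\gamma$ and $\tau$, choose $g\in L^1\cap L^2$ with $Q_n(g)\le\inf Q_n+1$.
2. Compute $\boldsymbol Y$ from (2).
3. Return $\hat r_g$.

Step 1 concerns a function of one real variable and does not involve the data.

## 5 Numerical investigation

Table 1 evaluates (6) at $\gamma=0.1$, where the critical gap lies between $93.56$ and $93.77$. The entries are values of the formulas and involve no simulation.

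| $\tau$ | 1 to 93.5 | 100 | 200 | 500 | 1000 | 10000 |
|---|---|---|---|---|---|---|
| Lower bound | 0.5 | 0.49827 | 0.44941 | 0.38339 | 0.34592 | 0.28077 |
| Upper bound | 0.5 | 0.49831 | 0.44945 | 0.38340 | 0.34592 | 0.28077 |

Table 1: Bounds on the minimax exponent $\rho(0.1,\tau)$, rounded to five decimals.

## 6 Discussion

In the model of NLM, one realization determines the rank with vanishing relative error, but the absolute error grows polynomially. The lower bounds apply to all estimators, so a different penalty or tuning rule cannot avoid them.

Some questions remain. The exponent is exactly (5), but we have only bracketed that quantity in closed form, and we do not claim equality in (6) above the critical gap. For a non-orthogonal basis, Theorem 4(a) loses a factor $\kappa$ in the gap $\tau-1$. Our estimator uses $\sigma^2$, $\gamma$ and $\tau$, and we have not studied adaptation to them. Finally, the results are asymptotic. For small $\gamma$, powers of $r_n$ dominate powers of $\log n$ only at very large $n$.

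# Appendices

## A Assumptions

**(A 1)** $r_n=Dn^\gamma+O(1)$, with $D>0$ and $0<\gamma<1$. The number $r$ of non-zero rows of $\boldsymbol\Phi$ lies in $[r_n/2,r_n]$, and their positions are unknown.

**(A 2)** $\mathscr C_1r_n\le\lambda_{\min}(\boldsymbol R'\boldsymbol R)\le\lambda_{\max}(\boldsymbol R'\boldsymbol R)\le\mathscr C_2r_n$, with constants $0<\mathscr C_1\le\mathscr C_2$.

**(A 3)** The non-zero rows of $\boldsymbol\Phi$ are linearly independent. Their Euclidean lengths lie in $(\phi_1,\phi_2)$, with constants $0<\phi_1<\phi_2$.

**(A 4)** Every non-zero eigenvalue of $\boldsymbol\Sigma$ is at least $(\tau-1)\sigma^2$.

**Remark 1.** NLM write $r_n$ for the true rank and require $\gamma<2/15$. A minimax statement needs a class containing several ranks, so here $r_n$ is a known bound on $r$.

**Remark 2.** Linear independence in **(A 3)** is the requirement of NLM that $\boldsymbol\Omega$ be positive definite. It makes the rank equal to the number of active knots. Any positive definite $\boldsymbol\Omega$ with diagonal in $(\phi_1^2,\phi_2^2)$ arises on any support, by padding its Cholesky factor with zeros.

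## B Proofs of theorems and lemmas

Write $\Lambda=\log n$ and $\ell=\sqrt{2\Lambda}$. Note that $m\asymp s\asymp r_n/s\asymp\sqrt{r_n}$. Constants $c,C>0$ do not depend on $n$, and $n$ is always taken large. For fixed $\tau$ put

$$h(t)=\max\{m,\ ne^{-t^2/2}\},\qquad \lambda_n=\tfrac12\log m,\qquad b_n=\sqrt{2\tau\lambda_n}.$$

Since $m^{2/\gamma-1}=n/m$,

$$h(b_nx)=m\,e^{2\lambda_n\psi(x)}.\tag{9}$$

We use three classical facts. For the first two see Koosis (1988, Chapter III), and for the third see Chen, Goldstein and Shao (2011, Chapter 3). An entire function has *type at most $A$* here if it is $O(e^{A|z|})$.

**(F1)** If $\Theta$ has type at most $A$ and is bounded on $\mathbb R$, then for $k>0$,
$$\log|\Theta(ik)|\le Ak+\frac1\pi\int_{\mathbb R}\frac{k\log|\Theta(w)|}{k^2+w^2}\,dw.$$
We apply this to $\Theta(w)=F(\sqrt{d^2+w^2})$, which is entire of type at most $A$ whenever $F$ is even and of type at most $A$.

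**(F2)** (Paley–Wiener) If $F$ has type at most $A$ and lies in $L^1\cap L^2$ on $\mathbb R$, then $\int F(\omega)e^{i\omega u}d\omega=0$ for real $|u|\ge A$.

**(F3)** Let $U$ be a sum of independent variables bounded by 2 in absolute value, with variance $V$. Its Wasserstein distance to $N(\mathbb EU,V)$ is at most $C$, and its Kolmogorov distance is at most $C/\sqrt V$, for an absolute constant $C$.

**Lemma 1** (Change of basis)**.** *Let $\boldsymbol R$ satisfy* **(A 2)***. Without knowing $\boldsymbol\Phi$, one can convert data from an orthogonal basis with constant $\mathscr C_2$ into data from $\boldsymbol R$, and data from $\boldsymbol R$ into data from an orthogonal basis with constant $\mathscr C_1$. With superscripts marking these two bases,*

$$\mathfrak R_n^{\mathscr C_2}\big(1+\kappa(\tau-1)\big)\le\mathfrak R_n(\tau)\le\mathfrak R_n^{\mathscr C_1}\big(1+(\tau-1)/\kappa\big).$$

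*Proof.* The vector $\boldsymbol R^{-1}\boldsymbol X$ is $\boldsymbol\alpha$ plus Gaussian noise with covariance $\sigma^2(\boldsymbol R'\boldsymbol R)^{-1}$. This matrix lies between $\sigma^2\mathbb I/(\mathscr C_2r_n)$ and $\sigma^2\mathbb I/(\mathscr C_1r_n)$. Both conversions are therefore made by adding independent Gaussian noise.

The non-zero eigenvalues of $\boldsymbol\Sigma$ are the eigenvalues of $\boldsymbol\Omega^{1/2}\boldsymbol R_{A_\star}'\boldsymbol R_{A_\star}\boldsymbol\Omega^{1/2}$. The smallest lies between $\mathscr C_1r_n\lambda_{\min}(\boldsymbol\Omega)$ and $\mathscr C_2r_n\lambda_{\min}(\boldsymbol\Omega)$. Hence the three parameter classes in the display increase from left to right. □

**Lemma 2** (Bias and variance)**.** *Let the basis be orthogonal and $\tau\le s^2/2$. There is a random vector $\boldsymbol\zeta$ given which the $Y_j$ are independent, and*

$$\mathbb E\big|\mathbb E(\hat r_g\mid\boldsymbol\zeta)-r\big|\le\frac{Cm}{|\bar g|}\|g*\varphi_\tau\|_1,$$

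$$\mathbb E\operatorname{Var}(\hat r_g\mid\boldsymbol\zeta)\le\frac1{\bar g^2}\left\{n\int(1-g)^2\varphi+\frac{r_n}{s\sqrt{2\pi}}\int g^2\right\}.$$

*In particular $\mathbb E|\hat r_g-r|\le CQ_n(g)/|\bar g|$. Also $|1-\bar g|\le Q_n(g)/\sqrt n$.*

*Proof.* By (3), $\boldsymbol\theta_{A_\star}$ is the sum of $\boldsymbol\zeta\sim N(0,\boldsymbol K-(\tau-1)\mathbb I)$ and an independent $N(0,(\tau-1)\mathbb I)$ vector. Given $\boldsymbol\zeta$, the $Y_j$ are independent, with law $N(\zeta_j,\tau)$ on $A_\star$ and $N(0,1)$ elsewhere.

The conditional bias is $-\bar g^{-1}\sum_{j\in A_\star}(g*\varphi_\tau)(\zeta_j)$. Each $\zeta_j$ has variance at least $s^2/2$, so its density is at most $C/s$. This gives the first bound.

For the second, bound the conditional variance of $g(Y_j)$ by the second moment of $1-g(Y_j)$ off $A_\star$, and by that of $g(Y_j)$ on $A_\star$. An active $Y_j$ has marginal density at most $1/(s\sqrt{2\pi})$. The remaining claims follow from the Cauchy–Schwarz inequality. □

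**Lemma 3** (Duality)**.** *For fixed $\tau$, $\inf Q_n\le C\Lambda^{5/2}m^{(1+\mathcal E)/2}$.*

*Proof.* Let $g_0$ be the indicator of $[-\ell,\ell]$. Give $L^1\oplus L^2(h\,dt)$ the sum norm. Let $d_n$ be the distance from $(m\,g_0*\varphi_\tau,\,0)$ to the subspace
$$\{(m\,f*\varphi_\tau,\ f):\ f\in L^1\cap L^2\}.$$
We have $n\int(1-g_0)^2\varphi\le1$ and $n\varphi+m\le2h$. Taking $g=g_0-f$ in (8) therefore gives

$$\inf Q_n\le(1+2m\ell)^{1/2}+\sqrt2\,d_n.\tag{10}$$

By the Hahn–Banach theorem, $d_n$ is the value at that point of a functional of norm at most one which vanishes on the subspace. Such a functional is a pair $(\mu,q)$ with $\|\mu\|_\infty\le1$ and $\int q^2h\le1$. Put $G=m\,\mu*\varphi_\tau$. Vanishing on the subspace means that $G=-qh$ almost everywhere. Thus $G$ is entire and

$$d_n=\int_{-\ell}^{\ell}G,\qquad \int \frac{G^2}{h}\le1,\qquad |G(t+iu)|\le m\,e^{u^2/(2\tau)}.\tag{11}$$

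We next make the integral bound pointwise. Fix a real $t$ and let $I=[t-1/\ell,t+1/\ell]$. Since $\log h$ is $\ell$-Lipschitz, $\int_IG^2\le e\,h(t)$. On the unit disc about $t$ we have $|G|\le2m$. Hence the Taylor polynomial $p$ of $G$ at $t$, of degree $d=\lceil\log_2(2m)\rceil$, satisfies $|G-p|\le1$ on $I$. Expansion in Legendre polynomials gives $\sup_Ip^2\le(d+1)^2|I|^{-1}\int_Ip^2$. It follows that
$$|G(t)|\le\Lambda^2\sqrt{h(t)}\qquad\text{for all real }t.$$

By (9) and (11), the function $H(z)=G(b_nz)/(\Lambda^2\sqrt m)$ is admissible with $\lambda=\lambda_n$. So $|G|\le\Lambda^2m^{(1+\mathcal E)/2}$ on $\mathbb R$. Substituting in (11) and (10) finishes the proof. □

**Lemma 4** (Non-negative extremals)**.** *For $0<\varepsilon<1/2$ there is a real $x_*$ with the following property. For every large $\lambda$ there is an entire $P$, non-negative on $\mathbb R$, such that*

$$|P(z)|\le e^{\lambda\{1+(1-\varepsilon)y^2-\varepsilon(x-x_*)^2\}},\qquad P(x)\le e^{\lambda\{\psi(x)-\varepsilon(x-x_*)^2\}},\qquad \int_{\mathbb R} P\ge e^{\lambda(\mathcal E-3\varepsilon)}.$$

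*Proof.* Choose an admissible $(\lambda_*,H)$ and $x_*$ with $\log|H(x_*)|>\lambda_*(\mathcal E-\varepsilon/2)$. Set

$$P(z)=\left\{H(z)\overline{H(\bar z)}\right\}^Ne^{-\varepsilon\lambda(z-x_*)^2},\qquad N=\left\lfloor\frac{(1-2\varepsilon)\lambda}{2\lambda_*}\right\rfloor .$$

The two upper bounds follow from (4). Integrating over arbitrarily small fixed neighborhoods of $x_*$ gives
$$\liminf_{\lambda\to\infty}\lambda^{-1}\log\int P\ge(1-2\varepsilon)(\mathcal E-\varepsilon/2)>\mathcal E-3\varepsilon.\qquad\square$$

**Lemma 5** (Upper semicircle bound)**.** $\mathcal E\le S(a_+)$.

*Proof.* We may assume $a=a_+<1$. Put $L=2a/\pi$, so that $\psi(x)=0$ for $|x|\ge L$. Take $P$ from Lemma 4, with $\lambda\ge\pi/\varepsilon$. Then $\int_{|x|>L}P\le1$. For real $\omega$, moving the line of integration to $y=\omega$ gives
$$\left|\int P(x)e^{2i\lambda\omega x}dx\right|\le e^{\lambda(1-\omega^2)}.$$
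The function
$$F(\omega)=\int_{-L}^LP(x)\cos(2\lambda\omega x)\,dx$$
is even and of type at most $2\lambda L$. By the last two bounds, $|F(\omega)|\le2e^{\lambda(1-\omega^2)_+}$ on $\mathbb R$.

Let $k=\sqrt{1-a^2}$ and apply (F1) to $\Theta(w)=F(\sqrt{k^2+w^2})$. Since $\Theta(ik)=F(0)$,

$$\begin{aligned}\frac1\lambda\log\frac{F(0)}2&\le2Lk+\frac1\pi\int_{-a}^a\frac{k(1-k^2-w^2)}{k^2+w^2}\,dw\\&=\frac{4ak}\pi+\frac2\pi(\arcsin a-ak)=S(a).\end{aligned}$$

Hence $e^{\lambda(\mathcal E-3\varepsilon)}\le\int P\le3e^{\lambda S(a)}$. Let $\lambda\to\infty$ and then $\varepsilon\to0$. □

**Lemma 6** (Lower semicircle bound)**.** $\mathcal E\ge S(a_-)$.

*Proof.* We may assume $a_->0$. Fix $0<a<\min(a_-,1)$ and an integer $k\ge1$. Put $L=2a/\pi$, $u_j=ja/k$, and

$$F(\omega)=\prod_{j=1}^k\cosh\left(\frac{2\lambda L}{k}\sqrt{1-u_j^2-\omega^2}\right).$$

This function is even, entire, and of type at most $2\lambda L$. For real $\omega$, a factor with negative radicand is a cosine. Comparing a decreasing Riemann sum with its integral, we get

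$$\log|F(\omega)|\le\frac{4\lambda}{\pi}\int_0^1\sqrt{(1-u^2-\omega^2)_+}\,du=\lambda(1-\omega^2)_+.\tag{12}$$

Moreover $F(0)\ge2^{-k}e^{\lambda S_k}$, where $S_k=\frac{4a}{\pi k}\sum_j\sqrt{1-u_j^2}>0$.

Let $q(\omega)=\sin^2\omega/(\pi\omega^2)$, a probability density of type at most 2. Define

$$H_0(x)=\int_{\mathbb R}F(\omega)q(\omega)e^{2i\lambda\omega x}d\omega,\qquad H(z)=\int_{-1}^1F(\omega)q(\omega)e^{2i\lambda\omega z}d\omega .$$

We check that $(\lambda,H)$ is admissible for large $\lambda$. The first condition in (4) follows from (12) and the inequality $1-\omega^2+2|\omega y|\le1+y^2$.

For the second, (F2) shows that $H_0(x)=0$ for $|x|\ge L_1:=L+1/\lambda$. By (12), $|H-H_0|\le1$ on $\mathbb R$. So $|H(x)|\le1$ for $|x|\ge L_1$. Since $H$ is even and of type at most $2\lambda$, we may apply (F1) to $H(\sqrt{L_1^2+w^2})$. For $|x|<L_1$ this gives

$$\frac1\lambda\log|H(x)|\le2\sqrt{L_1^2-x^2}\le\frac2\tau+\frac\tau2(L_1^2-x^2).$$

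The condition $a<a_-$ is equivalent to $2/\tau+\tau L^2/2<2/\gamma-1$. The right side is therefore at most $\psi(x)$ for large $\lambda$, as required.

Fourier inversion gives $\int H_0=F(0)/\lambda$. Hence $\sup_{\mathbb R}|H|\ge F(0)/(2L_1\lambda)-1$. Letting $\lambda\to\infty$ shows $\mathcal E\ge S_k$. Now let $k\to\infty$ and $a\uparrow\min(a_-,1)$. □

The lower bounds in Theorems 1 and 3(a) use the following prior for an orthogonal basis. Fix an integer $J$, put $B=0.6\,r_n/J$, and draw a weight vector $W$ from a distribution on the cube $\mathcal Q=[B,3B/2]^J$. Each knot independently receives label $i\in\{1,\dots,J\}$ with probability $W_i/n$, and is otherwise inactive. Independently of all this, draw $t_1,\dots,t_J$ i.i.d. from $N(0,s^2)$. Given the labels and $t$, let the $Y_j$ be independent, with law $N(t_i,\tau)$ for label $i$ and $N(0,1)$ for inactive knots.

Given the labels alone, $\boldsymbol Y$ follows (2) with
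$$K_{jj'}=s^2\,1\{j\text{ and }j'\text{ share a label}\}+(\tau-1)\,1\{j=j'\}.$$
For fixed $\tau>1$ this satisfies (3). For $\tau=1$ the law is a total variation limit of laws satisfying (3) with the same $r$, as one sees by adding a vanishing multiple of $\mathbb I$ to $\boldsymbol K$.

Given $W$, the rank is binomial with mean in $[0.6r_n,0.9r_n]$, so **(A 1)** holds with probability $1-o(1)$. Write $\mathbb P_{t,W}$ for the joint law of the labels and $\boldsymbol Y$ given $(t,W)$. For every estimator and every $d>0$,

$$\sup_{\mathscr W_n(\tau)}\mathbb P(|\hat r-r|\ge d)\ge\mathbb E\,\mathbb P_{t,W}(|\hat r-r|\ge d)-o(1).\tag{13}$$

**Lemma 7** (Two weight vectors)**.** *Fix $t$ and an interval $I$. Let $W$ and $W+w$ lie in $\mathcal Q$, where $w$ vanishes outside a set $\mathcal N$ of labels and $\Delta=\sum_iw_i>0$. Put*

$$M=\sum_{i\in\mathcal N}W_i,\qquad G_w=\sum_{i\in\mathcal N}w_i\varphi_\tau(\cdot-t_i),\qquad h_W=n\varphi+\sum_{i\in\mathcal N}W_i\varphi_\tau(\cdot-t_i),$$

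$$\Gamma=\int_I\frac{(G_w-\Delta\varphi)^2}{h_W}+\int_{I^c}|G_w-\Delta\varphi| .$$

*For any estimator, the event $\mathcal A=\{|\hat r-r|\ge\Delta/3\}$ satisfies*

$$\mathbb P_{t,W}(\mathcal A)+\mathbb P_{t,W+w}(\mathcal A)\ge1-\sqrt{8\Gamma}-72(M+\Delta)/\Delta^2.$$

*Proof.* Reveal which active knots have labels outside $\mathcal N$, together with their labels and observations. Let $r'$ be their number. This information has the same law under both weight vectors.

Put $n'=n-\sum_{i\notin\mathcal N}W_i\ge n/2$. Given the revealed information, the other observations are i.i.d. Their density under $W$ is

$$p=\frac1{n'}\Big\{(n'-M)\varphi+\sum_{i\in\mathcal N}W_i\varphi_\tau(\cdot-t_i)\Big\}\ge\frac{h_W}{2n},$$

and under $W+w$ it is $p'=p+(G_w-\Delta\varphi)/n'$. Since $(\sqrt{p'}-\sqrt p)^2\le\min\{(p'-p)^2/p,\ |p'-p|\}$, we have $n\int(\sqrt{p'}-\sqrt p)^2\le8\Gamma$. Squared Hellinger distance is subadditive over products. The two laws of $(\boldsymbol Y,r')$ are therefore within $\sqrt{8\Gamma}$ in total variation.

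The count $r-r'$ is binomial, with mean $M$ or $M+\Delta$. In either case it lies strictly within $\Delta/6$ of its mean, except with probability at most $36(M+\Delta)/\Delta^2$. If it does and $\mathcal A$ fails, then comparing $\hat r-r'$ with $M+\Delta/2$ identifies the weight vector. The two error probabilities of this test sum to at least $1-\sqrt{8\Gamma}$, which gives the claim. □

**PROOF OF THEOREM 1.** Note that $m^{(1+\mathcal E)/2}\asymp r_n^\rho$. By Lemma 3, the function $g$ of Algorithm 1 has $Q_n(g)\le C\Lambda^{5/2}r_n^\rho=o(\sqrt n)$. Lemma 2 then gives $\bar g\to1$ and the upper bound.

For the lower bound, observe that $\psi$ is non-increasing in $\tau$, and hence so is $\mathcal E$. Since $a_->0$ for large $\tau$, Lemma 6 shows $\mathcal E>0$ for every $\tau$. Fix $0<\varepsilon<\mathcal E/6$.

*Step 1: a perturbation with large mass.* Take $P$ from Lemma 4 with $\lambda=\lambda_n$. Put
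$$G(t)=m^{1/2-\varepsilon}P(t/b_n),\qquad \chi(t)=\exp\{-\varepsilon(t-b_nx_*)^2/(2\tau)\}.$$
By Lemma 4 and (9),

$$|G(t+iu)|\le m^{1-\varepsilon}e^{(1-\varepsilon)u^2/(2\tau)}\chi(t),\qquad\int\frac{G^2}h\le Cm^{-2\varepsilon},\qquad\int G\ge m^{(1+\mathcal E-5\varepsilon)/2}.\tag{14}$$

Define $\mu(t)=\int G(t+iu)\varphi_\tau(u)\,du$. This function is real, and $|\mu|\le Cm^{1-\varepsilon}\chi$. The value $(\mu*\varphi_\tau)(t)$ is an absolutely convergent average of $G$ against a rotation invariant Gaussian law centered at $t$. By the mean value property, $\mu*\varphi_\tau=G$. In particular $\int\mu=\int G$. Since $b_n=O(\sqrt\Lambda)$, both $|\mu|$ and $G$ have integral $o(1)$ over $|t|\ge\Lambda$.

*Step 2: moving the perturbation onto the points $t_i$.* Put $\delta=m^{-\varepsilon/4}$ and $J=\lceil s\delta^{-2}\rceil$, so that $B\asymp m\delta^2$. Let $W$ be uniform on $\mathcal Q$. Fix an integer $k>4/\varepsilon$.

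Let $I=[-\delta\lceil\Lambda/\delta\rceil,\ \delta\lceil\Lambda/\delta\rceil]$. Cut it into cells of length $\delta$, and cut each cell into $2k$ equal parts. A given part contains no $t_i$ with probability at most $e^{-c/\delta}$, and there are $O(\Lambda/\delta)$ parts. So all parts are occupied with probability $1-o(1)$. Fix such a $t$. The estimates below are uniform in this choice and in $W$.

In each cell select one $t_i$ from every second part, and let $\mathcal N$ collect the selected labels. The $k$ nodes of a cell are at least $\delta/(2k)$ apart. Their Lagrange basis polynomials $p_i$ are therefore bounded by $(2k)^{k-1}$ on the cell. For $i\in\mathcal N$, let $w_i$ be the integral of $\mu p_i$ over the cell of $t_i$. Set the other $w_i$ to zero. Then

$$\|w\|_1\le Cm^{1-\varepsilon},\qquad \Delta=\int_I\mu=\int G+o(1)\ge m^{(1+\mathcal E)/2-3\varepsilon}.\tag{15}$$

The Lagrange remainder formula gives

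$$|G_w(x)-G(x)|\le\delta^k\|\mu\|_1\sup_{u\in I}|\varphi_\tau^{(k)}(x-u)|+\int_{I^c}|\mu(u)|\varphi_\tau(x-u)\,du .$$

The supremum is bounded in $x$ and has integral $O(\Lambda)$. Also $\delta^k\le1/m$. Hence $G_w-G\to0$ in both $L^1$ and $L^\infty$.

*Step 3: the perturbation cannot be detected.* Every point of $I$ is within $\delta$ of a node. So $h_W\ge n\varphi+cB\ge c\delta^2h$ on $I$. By (14) and Step 2,

$$\Gamma\le C\delta^{-2}\left(m^{-2\varepsilon}+m^{-1}\right)+\frac{2\Delta^2}n+\|G_w-G\|_1+\int_{I^c}(G+\Delta\varphi).$$

This tends to zero, because $\delta^{-2}=m^{\varepsilon/2}$ and $\Delta^2\le m^2=o(n)$. Next, $M=O(B\Lambda/\delta)=o(m)$. Since $6\varepsilon<\mathcal E$, (15) gives $(M+\Delta)/\Delta^2\to0$. The right side in Lemma 7 is therefore $1-o(1)$.

The set $\mathcal Q'=\{W\in\mathcal Q:W+w\in\mathcal Q\}$ has relative volume at least $1-2\|w\|_1/B=1-O(m^{-\varepsilon/2})$. Both $\mathcal Q'$ and $\mathcal Q'+w$ lie in $\mathcal Q$. Integrating Lemma 7 over $\mathcal Q'$ shows that the average of $\mathbb P_{t,W}(\mathcal A)$ over $\mathcal Q$ is at least $1/2-o(1)$.

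Now average over $t$ and apply (13) with $d=\frac13m^{(1+\mathcal E)/2-3\varepsilon}\asymp r_n^{\rho-3\varepsilon/2}$. As $\varepsilon$ is arbitrarily small, this proves the bound in probability. The bound on $\mathfrak R_n(\tau)$ follows by Markov's inequality. □

**PROOF OF THEOREM 2.** Lemmas 5 and 6 give (6). Monotonicity and $\rho>1/4$ were shown in the preceding proof. The upper bound in (6) gives $\rho<1/2$ for $\tau>\tau_0$, and $\rho\to1/4$ as $\tau\to\infty$.

Let $\gamma\le3/4$ and $\bar\tau=\tau_0-2\gamma$. Then $4\gamma^2\le\pi^2(1-\gamma)$, which is equivalent to $\bar\tau\ge\pi^2/(2\gamma)$. For $\tau\ge\bar\tau$ it follows that
$$a_-^2=(\tau_0-\pi^2/\tau)/\tau\ge\bar\tau/\tau.$$
Thus $a_-\ge1$ at $\tau=\bar\tau$, and by monotonicity $\rho=1/2$ on $[1,\bar\tau]$. Since $S$ is $(4/\pi)$-Lipschitz, for $\tau\ge\bar\tau$ the bounds in (6) differ by at most

$$\frac{a_+-a_-}\pi\le\frac{a_+^2-a_-^2}{2\pi a_-}=\frac{\pi}{2\tau^2a_-}\le\frac\pi{2\bar\tau^2}.\qquad\square$$

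**PROOF OF THEOREM 3.** *Part (a).* By Lemma 1 we may take the basis orthogonal. The estimator $\#\{j:|Y_j|>\ell\}$ has risk at most $1+2\ell r_n/(s\sqrt{2\pi})\le Cm\ell$.

For the lower bound take $J=\lceil s/\ell\rceil$, so that $B\asymp m\ell$. Let $W$ be uniform on the vertices of $\mathcal Q$. With probability at least $c$, some $t_i$ satisfies $t_i^2\le(1-\gamma)\Lambda/2$. Take the first such $i$, and pair the vertices that differ only in coordinate $i$. Apply Lemma 7 with $\mathcal N=\{i\}$, $I=\mathbb R$, $M=B$ and $\Delta=B/2$. Here

$$\Gamma\le\Delta^2e^{t_i^2}/n\le C\Lambda n^{-(1-\gamma)/2}\to0,\qquad (M+\Delta)/\Delta^2=6/B\to0 .$$

By (13), the worst-case probability of an error of at least $B/6$ is at least $c/2-o(1)$.

*Part (b), upper bound.* Put $T=\sqrt{(2-\gamma)\Lambda}$. Then $ne^{-T^2/2}=m$ and $V_n=2Tr_n/(s\sqrt{2\pi})$. Decreasing the gap enlarges the class, so we may take $\tau=n^{c_0}$ with $c_0<\gamma$.

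Fix an integer $k>4/c_0$. Choose a bounded $q$ supported on $[1,2]$, with $\int q=1$ and $\int x^jq=0$ for $1\le j<k$. Put $d=\tau^{1/4}$ and $q_d(x)=q(x/d)/d$. Let $g_0$ be the indicator of $[-T,T]$, and set $g=g_0-g_0*q_d$.

The correction $g_0*q_d$ is $O(T/d)$ and is supported on $[d-T,2d+T]$. Hence $g=1$ on $[-T,T]$, $|g|\le1$, and
$$\int g^2=2T+o(1),\qquad n\int(1-g)^2\varphi\le4m=o(V_n),\qquad \bar g\to1.$$
Taylor's formula gives
$$\|g*\varphi_\tau\|_1\le2T\|\varphi_\tau-q_d*\varphi_\tau\|_1\le CT(d/\sqrt\tau)^k\le CT/n.$$
By Lemma 2, the mean absolute conditional bias is $o(1)$, and the mean conditional variance is at most $(1+o(1))V_n$. Applying (F3) given $\boldsymbol\zeta$, and then Jensen's inequality, we obtain
$$\mathbb E|\hat r_g-r|\le(1+o(1))\sqrt{2V_n/\pi}+C.$$

*Part (b), lower bound.* Fix $0<\varepsilon<1/2$. Make each knot active independently with probability $p_n=(1-\varepsilon)r_n/n$, and take $\boldsymbol K=(s^2+1)\mathbb I$. Then (3) holds, and **(A 1)** fails with probability at most $e^{-cr_n}$. We may assume $0\le\hat r\le n$, so this event contributes $o(1)$ to the Bayes risk.

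Put $f_0=n(1-p_n)\varphi$ and $f_1=np_n\varphi_{s^2+2}$. Given $\boldsymbol Y$, the rank is a sum of independent Bernoulli variables with parameters $f_1(Y_j)/\{f_0(Y_j)+f_1(Y_j)\}$. Let $V$ be its posterior variance. Uniformly on $|x|\le(1-\varepsilon)T$ we have $f_1\sim(1-\varepsilon)r_n/(s\sqrt{2\pi})$ and $f_1=o(f_0)$. Therefore

$$\mathbb EV=\int\frac{f_0f_1}{f_0+f_1}\ge(1-o(1))(1-\varepsilon)^2V_n.\tag{16}$$

As $V$ is a sum of independent variables in $[0,1]$, we have $\operatorname{Var}V\le\mathbb EV$. So $V/\mathbb EV\to1$ in probability. By (F3), every estimate has posterior expected loss at least $\sqrt{2V/\pi}-C$. Take expectations and let $\varepsilon\to0$. □

**PROOF OF THEOREM 4.** Part (a) follows from Lemma 1 and Theorem 1.

For (b), apply the conversions of Lemma 1 to each copy. We may then assume that the basis is orthogonal.

With two copies, use the prior that led to (16), with $f_0$ and $f_1$ now the corresponding intensities on $\mathbb R^2$. On the disc of radius $\sqrt\Lambda$ we have $f_1\asymp r_n/s^2\asymp1$ and $f_0\ge c\sqrt n$. Hence $\mathbb EV\ge c\Lambda$, and $V\to\infty$ in probability. By the Kolmogorov bound in (F3), the largest posterior probability of a single value of $r$ tends to zero in probability. The prior average of $\mathbb P(\hat r=r)$ therefore tends to zero. Since the prior gives $\mathscr W_n(1)$ mass tending to one, the first claim follows.

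With three copies, select knot $j$ when the squares of its three observations sum to more than $3\Lambda$. The expected number of false selections is at most $n\,\mathbb P(\chi_3^2>3\Lambda)\to0$. An active triple has density at most $s^{-3}$, so the expected number of missed knots is at most $Cr_n\Lambda^{3/2}/s^3\to0$. □
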